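\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem 1}

\title{A Short Proof of Consistency for\\ Preferential Multi-Objective Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling scalarized Thompson sampling (DSTS) searches for Pareto-optimal designs using only noisy comparisons. The main theorem of Astudillo et al.\ (2024) states that, on a finite design space, its posterior identifies the Pareto-optimal set in the limit, provided that comparisons with a reference design are occasionally forced. We give a one-page proof that needs neither the reference design nor any theory of Pareto optimality. It rests on one observation: if the queries stop probing a direction of the Gaussian prior, then the posterior along that direction stops changing, and so the algorithm probes it again. The only limit theorems used are L\'evy's upward theorem and the strong law of large numbers. The proof covers the unmodified algorithm and every query size at no extra cost. It also avoids a scalarization lemma of the original argument, which we show to be false as stated.
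\end{abstract}

\section{Introduction}
\label{sec:intro}

In preferential Bayesian optimization (PBO), an algorithm learns which designs are good by asking a decision-maker (DM) to compare them. \citet{astudillo2024} extended PBO to several objectives and proposed \textit{dueling scalarized Thompson sampling (DSTS)}, which builds each query by maximizing a random scalarization of independent posterior samples. Their main theorem is that a modified DSTS is asymptotically consistent: the posterior probability that a design is Pareto-optimal tends to one if it is, and to zero if it is not.

Their proof follows the Pareto-optimal designs one at a time. It invokes a theorem on Chebyshev scalarizations to argue that each keeps being selected, and it uses a fixed reference design to put their values on a common scale. A contradiction argument and Doob's consistency theorem then lead to the Pareto-optimal set.

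It turns out to be easier to prove more. We show that DSTS learns \emph{every} difference between the objective values of two designs, so that the Pareto-optimal set needs no separate treatment. This paper makes three contributions:
\begin{itemize}
    \item We prove the consistency theorem from one elementary lemma, in the original model and with arbitrary, possibly singular, Gaussian process priors.
    \item By the same proof, we obtain consistency of unmodified DSTS, with any number $q\geq 2$ of designs per query.
    \item We examine non-Gaussian priors. There the theorem can fail, by an example that also refutes the original scalarization lemma. For priors that do satisfy that lemma's conclusion, we prove the theorem in one paragraph.
\end{itemize}

\section{Related work}
\label{sec:related}
We group earlier results by their setting and point out the ideas that we borrow.

\subsection{Preference-based optimization and Thompson sampling}
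The closest work is \citet{astudillo2024}, which contains the only earlier argument for the theorem that we know of. Our numbering and comments refer to the June 2024 preprint; we have not examined the proofs in the later journal version. We keep two of its ideas: a query repeated infinitely often reveals differences of objective values, and martingale convergence transfers this knowledge to the posterior. L\'evy's theorem was applied to the selection probabilities of Thompson sampling earlier by \citet{kalkanli2020}, who derive consistency from sublinear Bayesian regret.

Our lemma adapts a familiar bandit argument, namely that an abandoned arm keeps its posterior and is therefore sampled again \citep{may2012,sui2017,russo2020}. \citet{novoseller2020} use this argument for dueling posterior sampling. They also show, by contradiction, that the posterior covariance of a Bayesian linear regression model vanishes in every direction. We too work with directions, but our posterior is not Gaussian and the samples pass through a nonlinear scalarization. Finite-time guarantees for a Thompson sampling method in single-objective PBO are given by \citet{lazzaro2026}.

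\subsection{Multi-objective optimization}
The theory of augmented Chebyshev scalarizations is presented by \citet{miettinen1999}, and \citet{knowles2006} used them with random weights in Bayesian optimization. For bandits with observed reward vectors, \citet{elahi2026} show by information-theoretic means that the posterior concentrates on the true Pareto set. Their policy chooses uniformly from the Pareto set of a posterior sample, so it can reach every point of that set by construction. DSTS does not have this property (Appendix~\ref{app:counter}).

\section{Problem setting}
\label{sec:problem}
This section and the next recall the model and algorithm of \citet{astudillo2024}.

\paragraph{Preferences} The design space $\X$ is finite. The DM judges designs by $m$ latent objectives, collected in $f=(f_1,\ldots,f_m):\X\to\R^m$, with larger values preferred.

\paragraph{Goal} A design $x'$ dominates $x$ if $f(x')-f(x)$ is nonzero and has no negative entry. We wish to identify the Pareto-optimal set $\X_f^*$, which consists of the undominated designs.

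\paragraph{Feedback} In round $n$, the DM sees a query $X_n=(x_{n,1},\ldots,x_{n,q})\in\X^q$ and names a winner $r_j(X_n)\in\{1,\ldots,q\}$ for each objective $j$. The list of queries and responses available before round $n$ is $\D_{n-1}$. The initial list $\D_0$ is finite, and its queries are chosen independently of $f$.

\section{Dueling scalarized Thompson sampling}
\label{sec:algo}

\subsection{Probabilistic model}
The objectives are drawn from independent Gaussian processes. As $\X$ is finite, this means that they are independent vectors $f_j\sim N(\mu_j,K_j)$ in $\R^{\X}$. We allow $K_j$ to be singular and write $V_j$ for its range, so that $f_j-\mu_j\in V_j$ almost surely. Given $f$, the past, and a query $X=(x_1,\ldots,x_q)$, the $m$ responses are independent, with
\begin{equation}
\label{eq:likelihood}
\prob(r_j(X)=i\mid f)=\frac{\exp(f_j(x_i)/\lambda_j)}{\sum_{i'=1}^q\exp(f_j(x_{i'})/\lambda_j)}.
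\end{equation}
We write $\prob_n$ and $\E_n$ for probability and expectation given $\D_{n-1}$. As in the original analysis, the posterior is exact and all hyperparameters, including $\lambda_j>0$, are fixed.

\subsection{Sampling policy}
\paragraph{Scalarization} Fix $\rho>0$. For $\theta$ in the probability simplex $\Theta\subset\R^m$ and $y\in\R^m$, let
\begin{equation}
\label{eq:scalarization}
s(y;\theta)=\min_{j}\theta_jy_j+\rho\sum_{j=1}^m\theta_jy_j.
\end{equation}

\paragraph{Query selection} Fix $x_{\mathrm{ref}}\in\X$ and $\delta\in[0,1)$. In round $n$, DSTS independently draws a uniform weight $\tilde\theta_n\in\Theta$ and $q$ posterior samples $\tilde f_{n,1},\ldots,\tilde f_{n,q}$. It selects
\[
x_{n,i}\in\argmax_{x\in\X}s(\tilde f_{n,i}(x);\tilde\theta_n),\qquad i=1,\ldots,q,
\]
breaking ties by any rule based on the data and its own randomness. Then, with probability $\delta$ and independently of everything else, it replaces $x_{n,2}$ by $x_{\mathrm{ref}}$. The modified policy has $\delta>0$, and the unmodified policy has $\delta=0$.

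\subsection{Theoretical analysis}
Theorem~1 of \citet{astudillo2024} is the case $q=2$, $\delta>0$ of the following statement, which we prove in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:ac}
Let $\X$ be finite and let the objectives have independent Gaussian priors. Run DSTS with any $q\geq2$, $\rho>0$ and $\delta\in[0,1)$. Then, for every $x\in\X$, $\prob_n(x\in\X_f^*)\to\mathbf{1}\{x\in\X_f^*\}$ almost surely.
\end{theorem}

Say that a query \emph{probes} a function $v:\X\to\R$ if $v$ is not constant on the designs in the query. Take a nonconstant $v\in V_j$ and let $Z$ be the coordinate of $f_j$ along $v$. A query that does not probe $v$ says nothing about $Z$ once the other coordinates are given. So if probing stopped, very positive and very negative values of $Z$ would both remain plausible forever. But one posterior sample of each kind produces a query that probes $v$. Hence probing never stops, and the law of large numbers recovers $f_j$ up to an additive constant.

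This argument dispenses with the characterization of Pareto optimality by scalarizations, the perturbation of the weights, the reference design, the analysis of dominating designs, and Doob's consistency theorem. Of the scalarization, we use only that it is Lipschitz and increases at a positive rate. Pareto dominance appears only at the very end of the proof.

In return, we use the Gaussian prior, which \citet{astudillo2024} assume but do not use in their proof. Some property of the prior must be used, since the theorem fails for a two-point prior (Theorem~\ref{thm:counter}). The gap in the original argument is its Lemma~1, which asserts the following property of $f$:
\begin{equation}
\label{eq:coverage}
w_x(f)>0\quad\text{for every }x\in\X_f^*,
\end{equation}
where $w_x(f)$ is the probability, over uniform $\theta$, that $x$ is the unique maximizer of $s(f(\cdot);\theta)$. This can fail with positive probability under a Gaussian prior, however small $\rho$ is. For readers who take the original theorem to concern arbitrary priors, with \eqref{eq:coverage} as an implicit hypothesis, we prove that version as Theorem~\ref{thm:general}. Neither Theorem~\ref{thm:general} nor Theorem~\ref{thm:counter} is needed for Theorem~\ref{thm:ac}.

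\section{Conclusion}
\label{sec:concl}
DSTS is consistent because it never stops probing a direction in which the prior leaves preferences uncertain. This gives a short proof of the theorem of \citet{astudillo2024} and shows that their Gaussian model needs no forced comparisons. Like the original result, ours is asymptotic and assumes a finite design space and exact inference. It gives no rate, and we do not address continuous design spaces or approximate posteriors.

\appendix

\section{Proofs of theoretical results}
\label{sec:proofs}

\subsection{Proof of Theorem 1}
\label{app:main}

Let $\F_n=\sigma(\D_{n-1})$ and $\F_\infty=\sigma(\bigcup_n\F_n)$, and let $\prob_\infty$ and $\E_\infty$ denote conditioning on $\F_\infty$. Statements about random quantities, including measurability, hold up to null sets. L\'evy's upward theorem \citep[Theorem~4.6.8]{durrett2019} says that $\E[Y\mid\mathcal{G}_n]\to\E[Y\mid\mathcal{G}_\infty]$ almost surely for integrable $Y$ and $\sigma$-algebras $\mathcal{G}_n\uparrow\mathcal{G}_\infty$. It has a standard consequence for events $E_n\in\F_\infty$:
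\begin{equation}
\label{eq:finite}
\prob_n(E_n)\to0\quad\text{on the event that only finitely many }E_n\text{ occur.}
\end{equation}
Indeed, $\limsup_n\prob_n(E_n)\leq\lim_n\prob_n(\bigcup_{k\geq N}E_k)=\mathbf{1}\{\bigcup_{k\geq N}E_k\}$ for every $N$.

\begin{lemma}
\label{lem:probe}
Fix $j$ and a nonconstant $v\in V_j$. Almost surely, $X_n$ probes $v$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Write $v=K_ja$, set $Z=a^\top f_j/(a^\top K_ja)$, and define $h$ by
\[
f(x)=h(x)+Zv(x)e_j,
\]
where $e_j$ is the $j$-th unit vector of $\R^m$. Then $Z$ is a nondegenerate normal variable. It is uncorrelated with $h$, and hence independent of $h$.

\emph{Opposite extremes of $Z$ produce a probe.} Let $\gamma$ be the smallest gap between distinct values of $v$, and let
\[
A_\pm=\{\pm Z\rho\gamma/2>2(1+\rho)\|h\|_\infty\}.
\]
Since $Z$ and $h$ are functions of $f$, these are conditions on $f$. Suppose that $\theta_j\geq1/2$, which has probability $2^{1-m}$ for uniform $\theta$. By \eqref{eq:scalarization}, $s(f(x);\theta)$ is within $(1+\rho)\|h\|_\infty$ of $s(Zv(x)e_j;\theta)$, and $t\mapsto s(te_j;\theta)$ increases at rate at least $\rho/2$. So every maximizer of $s(f(\cdot);\theta)$ maximizes $v$ on $A_+$ and minimizes $v$ on $A_-$. Applying this to the first two posterior samples gives
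\begin{equation}
\label{eq:probe}
\prob_n(X_n\text{ probes }v)\geq(1-\delta)\,2^{1-m}\,\prob_n(A_+)\,\prob_n(A_-).
\end{equation}

\emph{Without probes, both extremes remain plausible.} Let $B\in\F_\infty$ be the event that $v$ is probed only finitely often. If a query does not probe $v$, then $Z$ cancels from its likelihood \eqref{eq:likelihood}. By Bayes' rule, the density of $Z$ given $h$ and $\F_n$ is therefore proportional to its normal prior density times the likelihoods of the past probes of $v$. This density is positive everywhere, and on $B$ it eventually stops changing with $n$. Thus
\[
\prob(A_\pm\mid h,\F_\infty)=\lim_n\prob(A_\pm\mid h,\F_n)>0\quad\text{on }B,
\]
and applying $\E_\infty$ gives $\prob_\infty(A_\pm)>0$ on $B$. So, on $B$, the right side of \eqref{eq:probe} has a positive limit, while the left side tends to zero by \eqref{eq:finite}. Hence $\prob(B)=0$.
\end{proof}

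\begin{restated}
Let $\X$ be finite and let the objectives have independent Gaussian priors. Run DSTS with any $q\geq2$, $\rho>0$ and $\delta\in[0,1)$. Then, for every $x\in\X$, $\prob_n(x\in\X_f^*)\to\mathbf{1}\{x\in\X_f^*\}$ almost surely.
\end{restated}

\begin{proof}
Let $Q\subseteq\X^q$ be the set of queries asked infinitely often. Given $f$, the responses to repetitions of a query are i.i.d. By the strong law, the data determine the probabilities \eqref{eq:likelihood} for each query in $Q$. Taking logarithms of their ratios, the data determine $f_j(x)-f_j(x')$ whenever $x$ and $x'$ share a query in $Q$.

These differences determine $f_j\in\mu_j+V_j$ up to adding some $v\in V_j$ that no query in $Q$ probes. Almost surely, every such $v$ is constant: $Q$ has finitely many possible values, and by Lemma~\ref{lem:probe} each value that leaves a nonconstant $v\in V_j$ unprobed has probability zero. So all the differences $f_j(x)-f_j(x')$ are $\F_\infty$-measurable. They determine $\X_f^*$, and L\'evy's theorem gives $\prob_n(x\in\X_f^*)\to\prob_\infty(x\in\X_f^*)=\mathbf{1}\{x\in\X_f^*\}$.
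\end{proof}

\subsection{Proof that modified DSTS is consistent for other priors satisfying (\ref{eq:coverage})}
\label{app:general}

\begin{theorem}
\label{thm:general}
Let $\X$ be finite, $q=2$ and $\delta\in(0,1)$. The conclusion of Theorem~\ref{thm:ac} holds for every prior under which \eqref{eq:coverage} holds almost surely.
\end{theorem}

\begin{proof}
Let $S$ be the set of designs $x$ for which $(x,x_{\mathrm{ref}})$ is asked infinitely often. The policy satisfies $\prob_n(X_n=(x,x_{\mathrm{ref}}))\geq\delta\,\E_n[w_x(f)]$. By \eqref{eq:finite} and L\'evy's theorem, $\E_\infty[w_x(f)]=0$ on the event $\{x\notin S\}\in\F_\infty$, so $w_x(f)=0$ there. Thus $\X_f^*\subseteq S$. In a finite space, every dominated design is dominated by a member of $\X_f^*$, so $\X_f^*$ consists of the members of $S$ that are undominated within $S$. The strong law recovers $f(x)-f(x_{\mathrm{ref}})$ for all $x\in S$. Hence $\X_f^*$ is $\F_\infty$-measurable, and L\'evy's theorem applies.
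\end{proof}

\subsection{Proof that DSTS is not consistent for every prior}
\label{app:counter}

\begin{theorem}
\label{thm:counter}
There is an instance with $\X=\{1,2,3\}$, $m=2$ and a two-point prior such that, for all $q\geq2$, $\rho>0$ and $\delta\in[0,1)$, DSTS satisfies $\prob_n(3\in\X_f^*)=1/2$ for every $n$.
\end{theorem}

\begin{proof}
Take $\D_0$ empty and $x_{\mathrm{ref}}=1$. Let $f(1)=(1,-1)$ and $f(2)=(5,-5)$, and let $f(3)$ be $(2,-4)$ or $(2,-6)$ with equal probability. Design $3$ is Pareto-optimal in the first case and is dominated by design $2$ in the second. On the quadrant $y_1>0>y_2$, the scalarization is linear: $s(y;\theta)=\rho\theta_1y_1+(1+\rho)\theta_2y_2$. In both cases, each coordinate of $f(3)$ is strictly below that of the midpoint $(3,-3)$ of $f(1)$ and $f(2)$. Therefore
\[
s(f(3);\theta)<\max\{s(f(1);\theta),\,s(f(2);\theta)\}\quad\text{for all }\theta\in\Theta.
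\]
So design $3$ is never queried, and the posterior always equals the prior.
\end{proof}

The case $f(3)=(2,-4)$ violates \eqref{eq:coverage} for every $\rho>0$, and so does every nearby $f$, because the inequalities used are strict. Hence, on this design space, Lemma~1 of \citet{astudillo2024} fails with positive probability under every nonsingular Gaussian prior. For fixed $\rho$, restricting to positive objectives does not repair it. Among the values $(1,M)$, $(M,1)$ and $(2,2)$ with $M>3+2/\rho$, the last is Pareto-optimal and scores at most $1+2\rho$, while one of the other two scores at least $\rho(1+M)/2>1+2\rho$.

\end{document}
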